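# Uniform and Sharp Error Bounds for Separable Likelihoods in Fusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable likelihoods allow a sensor network to estimate latent parameters from the outputs of local filters. Üney, Mulgrew and Clark bounded the Kullback–Leibler error of their quad-term likelihood by the average of two conditional mutual informations. This average can be arbitrarily large, even in linear Gaussian models. We strengthen their inequality for general state space models, and replace the average by a soft minimum when the predictions are log-concave. We then bound the error uniformly over time, dynamics and prior, for all log-concave motion models with linear Gaussian sensors. For linear Gaussian models, we find the worst-case error as a function of the overlap between the sensors, exactly on most of its range and to within 0.012 nats per measured dimension on the rest. For sensors that differ only in noise level, the earlier bound can be halved, and the error never exceeds $\frac12\log2-\frac14\approx0.0966$ nats per dimension and time step. Both constants are best possible.

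## I. Introduction

Sensors that track common objects need to know their relative positions, orientations and biases before they can fuse their tracks. These quantities are latent parameters of a multi-sensor state space model. Their likelihood is evaluated by filtering the measurement histories jointly, which is costly in a large network.

Üney, Mulgrew and Clark developed pairwise surrogates that need only single sensor filtering: the dual-term likelihood [2], and then the quad-term likelihood [1]. The latter has the form of a normalised geometric mean of two local predictions. Their main guarantee [1, Prop. 4.1] bounds its Kullback–Leibler divergence (KLD) from the centralised update by an average of two mutual information (MI) terms. Later work has applied separable likelihoods to real networks [3] and used related geometric mean costs for registration [4]. We are not aware of a later improvement of the bound.

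Geometric means of Gaussians are familiar as covariance intersection [5]. The correlation between local tracks was analysed in [6], and the loss of track-to-track fusion relative to centralised filtering in [7]. In forecasting, the geometric mean is called the logarithmic pool. Its loss has been compared with the average loss of the experts [8] and with that of the best weighted pool [9]. Our benchmark is the predictor that sees all of the data.

The difficulty with the bound in [1] is that its MI terms involve the centralised filter and have no a priori size. They diverge, for example, when the prior is diffuse and one sensor is much noisier than the other. In this work, we show that the actual error stays bounded in this situation, and we find how large it can be.

First, we embed the bound of [1] in a family of inequalities valid in general models. Second, we prove a uniform bound for log-concave motion. It rests on an information inequality that depends on the dimension of one measurement and not on that of the trajectory. The closest inequalities known to us, those of Aras *et al.* [10], concern the whole of a log-concave parameter and depend on its dimension and variance. Third, we obtain sharp constants in linear Gaussian state space (LGSS) models.

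Section II sets out the model and the problem. Sections III, IV and V treat general, log-concave and LGSS models, respectively. Section VI gives an example and Section VII concludes. The proofs are in the Appendix.

## II. Problem Definition

### A. Probabilistic model

Consider a Markov state process $X_1,X_2,\ldots$ and two sensors $n=1,2$. Given the states, the measurements $Z^n_l$ are independent, and the law of $Z^n_l$ depends only on $X_l$. The model may vary with time, and the state may describe several objects. As in [1], we condition on the data association. We also fix the parameter $\theta$ and omit it from the notation. Every bound holds for each $\theta$, and so can be averaged over a prior. Logarithms are natural.

Fix a time $k$. Write $Y=(Z^1_k,Z^2_k)$ for the current measurements and $A_n=Z^n_{1:k-1}$ for the histories. Let $p$ be the density of $Y$ given $(A_1,A_2)$, and $p_n$ its density given $A_n$. The quad-term update of [1, Sec. IV] is

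$$
q=\frac{\sqrt{p_1p_2}}{\kappa},\qquad \kappa=\int\sqrt{p_1p_2}\,dy .
$$

We assume that $\log p(Y)$ and $\log p_n(Y)$ are integrable, and put

$$
h_0=h(Y|A_1,A_2),\qquad h_n=h(Y|A_n),\qquad I_n=h_n-h_0,
$$

where $h$ is differential entropy. Thus $I_1=I(Y;A_2|A_1)$ and $I_2=I(Y;A_1|A_2)$.

From Section IV onwards the sensors are *linear Gaussian*. This means that $Z^n_l$ is $\mathbf H_{n,l}X_l$, plus a deterministic offset, plus independent Gaussian noise of covariance $\mathbf R_{n,l}\succ0$. Define

$$
\boldsymbol\Omega_{n,l}=\mathbf H_{n,l}^T\mathbf R_{n,l}^{-1}\mathbf H_{n,l},\qquad
\boldsymbol\Omega_l=\boldsymbol\Omega_{1,l}+\boldsymbol\Omega_{2,l}.
$$

The *measured dimension* is $d=\operatorname{rank}\boldsymbol\Omega_k$, which we take to be positive. An invertible affine map turns $Y$ into $(\mathbf GX_k+V,V')$, where $V\sim\mathcal N(0,\mathbf I_d)$ and $V'$ is independent noise. The density of $V'$ is a common factor of $p,p_1,p_2$ and $q$, and cancels from all divergences. For these sensors we therefore take

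$$
Y=\mathbf GX_k+V\in\mathbb R^d. \tag{1}
$$

The *share* $c_n$ of sensor $n$ is the largest $c\ge0$ such that $\boldsymbol\Omega_{n,l}\succeq c\,\boldsymbol\Omega_l$ for all $l\le k$. The *overlap* of the pair is

$$
C=c_1+c_2\in[0,1].
$$

Sensors that differ only by a constant factor in their noise covariance have $C=1$, however large the factor is. If one sensor is always at least as informative as the other, that is $\boldsymbol\Omega_{1,l}\succeq\boldsymbol\Omega_{2,l}$, then $C\ge1/2$.

### B. Statement of the problem

We wish to bound

$$
D=D(p\|q)=\mathbb E\log\frac{p(Y)}{q(Y)},
$$

where the expectation includes the histories. The KLD between the exact and the quad-term pairwise likelihoods is the sum of these errors over $k$. Expanding the logarithm and using $\kappa\le1$ gives

$$
D=\bar I+\mathbb E\log\kappa\le\bar I,\qquad \bar I=\tfrac12(I_1+I_2). \tag{2}
$$

This is [1, Prop. 4.1]. We seek smaller bounds in terms of $I_1$ and $I_2$, and bounds that can be read from the sensor specifications alone.

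## III. Approximation Quality in General Models

### A. A weighted information bound

For $s>0$, let

$$
\Gamma_n(s)=\mathbb E\log\int p_n^s\,dy+(s-1)h_n\in[0,\infty].
$$

This function involves only the filter of sensor $n$, and $\Gamma_n(1)=0$.

**Theorem 3.1.** *For all $a_1,a_2>0$ with $a_1+a_2=1$,*

$$
D\le\sum_{n=1}^2a_n\left[I_n+\Gamma_n\!\left(\frac1{2a_n}\right)\right]. \tag{3}
$$

*Equal weights give the bound in (2). If $I_1\ne I_2$ and both $\Gamma_n$ are finite near $1$, other weights give a strictly smaller bound.*

**Corollary 3.2.** *Suppose that $p_1$ and $p_2$ are almost surely log-concave densities on $\mathbb R^d$. With $\nu=d$,*

$$
D\le-\nu\log\frac{e^{-I_1/\nu}+e^{-I_2/\nu}}2\le\min\big\{\bar I,\ \min(I_1,I_2)+\nu\log2\big\}. \tag{4}
$$

*If both densities are Gaussian, (4) holds with $\nu=d/2$.*

The proofs are in Appendix A. Under log-concavity, the quad-term update is thus within $d\log2$ of the better local predictor, however poor the other one is.

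### B. Comparison with the dual-term update

The dual-term update is $u=p(Z^1_k|A_2)\,p(Z^2_k|A_1)$. In [1], $q$ is shown to be more accurate than $u$ for equivalent sensors. It is enough that the sensors be ordered. We call sensor 2 *degraded* if, at each time, its measurement channel can be simulated by passing the output of sensor 1 through a Markov kernel.

**Proposition 3.3.** *If sensor 2 is degraded and the entropies $h(Z^m_k|A_n)$, $m,n\in\{1,2\}$, are finite, then*

$$
D(p\|u)\ge\bar I+\tfrac12\sum_nI(Z^1_k;Z^2_k|A_n)\ge D(p\|q).
$$

The proof is in Appendix B.

## IV. A Uniform Bound in Log-Concave Models

We call a model *log-concave* if its sensors are linear Gaussian and the law of $X_{1:k}$ is log-concave, possibly on an affine subspace. This covers all linear dynamics with a log-concave initial law and independent log-concave process noise, such as Gaussian, Laplace or uniform noise. It also covers these processes conditioned to obey convex constraints on position or speed. No stability or observability is assumed.

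**Theorem 4.1.** *In every log-concave model, and at every time $k$,*

$$
I_n\le\frac d2\log\frac1{c_n},\qquad
D\le d\log\frac2{\sqrt{c_1}+\sqrt{c_2}}\le\frac d2\log\frac4C. \tag{5}
$$

The proof is in Appendix C. For identical sensors, (5) gives $D\le\frac d2\log2$, whatever the length of the histories and the dimension of the state.

Some hypothesis on the motion is necessary. Without one, the error is unbounded and (2) is asymptotically an equality, even for identical sensors.

**Proposition 4.2.** *For every integer $m\ge1$, there is a sequence of state space models with identical linear Gaussian sensors and $d=1$ along which $D$, $I_1$ and $I_2$ all tend to $m\log2$.*

The construction is in Appendix D.

## V. The Worst-Case Error in LGSS Models

Now let $X_{1:k}$ be Gaussian, and define

$$
\beta(C)=\begin{cases}C,&0<C\le3/4,\\[4pt]
1-\dfrac{\sqrt{1-C}}{4\,(1-\sqrt{1-C})},&3/4<C\le1.\end{cases}
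$$

In particular, $\beta(1)=1$. We always have

$$
\tfrac{125}{128}\,C\le\beta(C)\le C. \tag{6}
$$

Indeed, on the second branch put $r=\sqrt{1-C}<1/2$. The two inequalities then rearrange to $(5r-1)^2(3-5r)\ge0$ and $r(2r-1)^2\ge0$.

**Theorem 5.1.** *Consider an LGSS model with overlap $C>0$. Put $\beta=\beta(C)$ and $\rho=e^{-2I_1/d}+e^{-2I_2/d}$. Then $\rho\ge C$ and*

$$
D\le\frac d2\left(\log\frac2\rho+\frac12-\frac\beta\rho\right)
\le\frac d2\left(\log\frac2\beta-\frac12\right). \tag{7}
$$

*In particular, if $C=1$,*

$$
D\le\min\left\{\frac{I_1+I_2}4,\ \frac d2\left(\log2-\frac12\right)\right\}. \tag{8}
$$

The proof is in Appendix E. Let $D^*(C,d)$ be the supremum of $D$ over all $k$ and all LGSS models with overlap $C$ and measured dimension $d$.

**Theorem 5.2.** *For all $0<C\le1$ and $d\ge1$,*

$$
0\le D^*(C,d)-\frac d2\left(\log\frac2C-\frac12\right)\le\frac d2\log\frac C{\beta(C)}<0.012\,d. \tag{9}
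$$

*The difference is zero if $C\le3/4$ or $C=1$. For $C=1$, the first bound in (7) is the smallest valid continuous function of $(I_1,I_2)$ on the region $I_1,I_2\ge0$, $\rho\ge1$. Neither constant in (8) can be reduced.*

The proof is in Appendix F. By (9), the error is unbounded as $C\to0$, so the dependence on the overlap cannot be removed. LGSS models are log-concave, so (9) also shows that the last bound in (5) is within $\frac d2(\log2+\frac12)<0.6\,d$ of the worst case over log-concave models.

## VI. Example: Self-Localisation with Unequal Sensors

In the scenario of [1, Sec. VII], sensors measure the planar positions of four objects in isotropic noise. Each pair has $d=8$ and $C=1$. By (8), the error is below $0.773$ nats per step. This remains true for arbitrary sensor locations, orientations, noise levels and process noise.

For an exact comparison, take one axis of the constant velocity model at $k=3$, with no process noise and in the limit of a diffuse prior. Let the measurement variances be $1/c_1$ and $1/c_2$, where $c_1+c_2=1$. The local prediction errors for (1) have variances $1+5/c_n$ and covariance $1$. The centralised error has variance $6$. Formula (12) below gives the exact KLD, in nats:

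| $c_2$ | Bound (2) of [1] | Bound (4) | First bound in (7) | Exact $D$ |
|---|---|---|---|---|
| $0.5$ | 0.303 | 0.303 | 0.0947 | 0.0758 |
| $0.1$ | 0.557 | 0.330 | 0.0963 | 0.0891 |
| $10^{-2}$ | 1.108 | 0.345 | 0.0966 | 0.0957 |
| $10^{-4}$ | 2.257 | 0.347 | 0.0966 | 0.0966 |

As $c_2\to0$, the bound (2) diverges and (7) becomes exact.

## VII. Conclusions

We have strengthened the MI bound for the quad-term likelihood. For log-concave motion, its error per step is controlled by the measured dimension and the sensor overlap alone. In LGSS models, the worst case is $\frac d2(\log\frac2C-\frac12)$ when $C\le3/4$ or $C=1$. For $3/4<C<1$ we have determined it only to within $0.012\,d$, and for the log-concave class only to within $0.6\,d$.

## Appendix

### A. Proof of Theorem 3.1 and Corollary 3.2

Hölder's inequality with exponents $1/a_1$ and $1/a_2$ gives

$$
\log\kappa\le\sum_na_n\log\int p_n^{1/(2a_n)}dy .
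$$

The proof in [1] uses the case of equal exponents. Taking expectations,

$$
\mathbb E\log\kappa\le\sum_na_n\Gamma_n\!\left(\frac1{2a_n}\right)+\sum_n\left(a_n-\frac12\right)h_n .
$$

The coefficients in the last sum add to zero, so $h_n$ may be replaced there by $I_n$. Substituting in the identity in (2) proves (3).

For a fixed history, let $\gamma(s)=\log\int p_n^s+(s-1)h(p_n)$. This is the cumulant generating function, evaluated at $s-1$, of the centred variable $\log p_n(Y)+h(p_n)$ with $Y\sim p_n$. It is convex and nonnegative. If it is finite near $1$, then $\gamma(s)/|s-1|$ decreases to zero as $s\to1$ from either side.

When $\Gamma_n=\mathbb E\gamma$ is finite near $1$, dominated convergence therefore gives $\Gamma_n(s)=o(|s-1|)$. At $a_1=\frac12+\eta$, the right side of (3) is then $\bar I+\eta(I_1-I_2)+o(|\eta|)$. This proves the strict improvement.

For a log-concave density $f$ on $\mathbb R^d$, the function $s\mapsto d\log s+\log\int f^s$ is concave on $(0,\infty)$ [11, Thm. 2.9]. At $s=1$ it vanishes and has derivative $d-h(f)$. It lies below its tangent, so

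$$
\Gamma_n(s)\le\nu\,(s-1-\log s)
$$

with $\nu=d$. For Gaussian densities, direct integration gives equality with $\nu=d/2$. Now (3) yields

$$
D\le\sum_na_n\big[I_n+\nu\log(2a_n)\big].
$$

The choice $a_n\propto e^{-I_n/\nu}$ gives the first inequality in (4). The second follows from the arithmetic–geometric mean inequality, and from dropping either exponential. ∎

### B. Proof of Proposition 3.3

Let $\Delta_m=h(Z^m_k|A_2)-h(Z^m_k|A_1)$. We have

$$
\begin{aligned}
D(p\|u)&=h(Z^1_k|A_2)+h(Z^2_k|A_1)-h_0,\\
h_n&=h(Z^1_k|A_n)+h(Z^2_k|A_n)-I(Z^1_k;Z^2_k|A_n).
\end{aligned}
$$

Hence

$$
D(p\|u)-\bar I=\tfrac12(\Delta_1-\Delta_2)+\tfrac12\sum_nI(Z^1_k;Z^2_k|A_n).
$$

Pass $A_1$ and $Z^1_k$ independently through the degrading kernels to obtain $A'$ and $Z'$. The pairs $(Z^1_k,A')$, $(Z',A')$ and $(Z',A_1)$ have the laws of $(Z^1_k,A_2)$, $(Z^2_k,A_2)$ and $(Z^2_k,A_1)$, respectively. Given $A_1$, the variable $A'$ is independent of $(Z^1_k,Z')$. Therefore, by data processing,

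$$
\Delta_1=I(Z^1_k;A_1|A')\ge I(Z';A_1|A')=\Delta_2.
$$

Together with (2), this proves the claim. ∎

### C. Proof of Theorem 4.1

We use three published results.

1. Affine images, products and convolutions of log-concave laws are log-concave [12].
2. *The Brascamp–Lieb inequality* [13, Thm. 4.1]. Under a probability density proportional to $e^{-\Psi}$, with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$, every $C^1$ function $f$ of finite variance satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2\Psi)^{-1}\nabla f]$.
3. *The I-MMSE formula* [14]. Let $\mathbb E|W|^2<\infty$ and $B_\tau=W+\tau^{-1/2}N$, where $N$ is an independent standard Gaussian vector. Then $I(W;B_\tau)=\frac12\int_0^\tau\mathbb E|W-\mathbb E[W|B_s]|^2\,ds$.

**Lemma C.1.** *Let $(S,W)$ have a log-concave law on $\mathbb R^d\times\mathbb R^m$. Let $Y=S+V$ and $B_\tau=W+\tau^{-1/2}N$, where $V$ and $N$ are standard Gaussian and $(S,W),V,N$ are independent. For $0<c\le1$,*

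$$
I(Y;B_1)-I(Y;B_c)\le\frac d2\log\frac1c .
$$

The well-known consequence $\operatorname{Cov}(W|B_\tau)\preceq\mathbf I/\tau$ of [13] would give this with $m$ in place of $d$. We need $d$, because $m$ grows with the length of the history.

**Proof.** Fix $\tau>0$. The density of $(Y,B_\tau)$ is proportional to $e^{-\Phi}$, where

$$
\Phi(y,b)=-\log\mathbb E\exp\left(-\tfrac12|y-S|^2-\tfrac\tau2|b-W|^2\right).
$$

This function is smooth, and it is convex by the first result above. Let $\mu(y,b)=\mathbb E[W|Y=y,B_\tau=b]$, and let $\mathbf M$ be its $m\times d$ Jacobian in $y$. Differentiating under the expectation gives $\nabla_b\Phi=\tau(b-\mu)$ and

$$
\Phi_{by}=-\tau\mathbf M,\qquad
\Phi_{bb}=\tau\mathbf I-\tau^2\operatorname{Cov}(W|y,b),\qquad
\Phi_{yy}=\mathbf I-\operatorname{Cov}(S|y,b).
$$

Evaluate the Hessian form of $\Phi$ at $(v,\mathbf Mv)$. Since $\Phi_{bb}\preceq\tau\mathbf I$, we obtain $0\le v^T\Phi_{yy}v-\tau|\mathbf Mv|^2$. Thus

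$$
\tau\,\mathbf M^T\mathbf M\preceq\Phi_{yy}\preceq\mathbf I_d. \tag{10}
$$

In particular, $\mu(\cdot,b)$ is Lipschitz, so it is square integrable under every log-concave law.

Fix $b$ and $\epsilon>0$. Apply the Brascamp–Lieb inequality to each coordinate of $\mu(\cdot,b)$, with $\Psi(y)=\Phi(y,b)+\epsilon|y|^2/2$. By (10), the sum of the variances is at most

$$
\mathbb E\operatorname{tr}\big[(\Phi_{yy}+\epsilon\mathbf I)^{-1}\mathbf M^T\mathbf M\big]\le d/\tau .
$$

Let $\epsilon\to0$, using dominated convergence, and then average over $b$. This gives

$$
\mathbb E\big|\mathbb E[W|Y,B_\tau]-\mathbb E[W|B_\tau]\big|^2\le d/\tau. \tag{11}
$$

The variables $Y$ and $B_\tau$ are independent given $W$, so $I(Y;B_\tau)=I(W;B_\tau)-I(W;B_\tau|Y)$. Apply the I-MMSE formula to both terms, conditionally on $Y$ in the second. By orthogonality of conditional expectations, the two integrands at $\tau$ differ by the left side of (11). Hence $I(Y;B_1)-I(Y;B_c)\le\frac d2\int_c^1\tau^{-1}\,\mathrm d\tau$. ∎

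**Proof of the theorem.** For $k=1$ we have $D=I_n=0$, so let $k\ge2$. The history $A_n$ is a linear Gaussian observation of $X_{1:k-1}$. Its information matrix $\boldsymbol\Lambda_n$ is block diagonal with blocks $\boldsymbol\Omega_{n,l}$. Put $\boldsymbol\Lambda=\boldsymbol\Lambda_1+\boldsymbol\Lambda_2$, so that $\boldsymbol\Lambda_n\succeq c_n\boldsymbol\Lambda$.

A linear Gaussian observation of $x$ with information matrix $\boldsymbol\Lambda'$ has a sufficient statistic with law $\mathcal N(\boldsymbol\Lambda'x,\boldsymbol\Lambda')$. Its MI with $Y$ therefore depends only on $\boldsymbol\Lambda'$. This MI is nondecreasing in $\boldsymbol\Lambda'$, since any positive semidefinite increment can be realised by appending an independent observation.

Take $S=\mathbf GX_k$ and $W=\boldsymbol\Lambda^{1/2}X_{1:k-1}$. Then $B_\tau$ has information matrix $\tau\boldsymbol\Lambda$. If $c_n>0$, the lemma gives

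$$
I_n=I(Y;A_1,A_2)-I(Y;A_n)\le I(Y;B_1)-I(Y;B_{c_n})\le\frac d2\log\frac1{c_n}.
$$

If $c_n=0$, this bound is trivial.

The pair $(Y,A_n)$ has a log-concave density, so $p_n$ is log-concave. Substituting $e^{-I_n/d}\ge\sqrt{c_n}$ in (4), and using $\sqrt{c_1}+\sqrt{c_2}\ge\sqrt C$, proves (5). ∎

### D. Proof of Proposition 4.2

Let $Q$ be the standard Gaussian tail function. As $a\to\infty$, we have $Q(\sqrt2a)/Q(a)\to0$. We can therefore choose integers $L=L(a)$ such that $LQ(a)\to\infty$ and $LQ(\sqrt2a)\to0$.

Let $U_1,\ldots,U_{mL}$ be independent uniform signs, and put $k=mL+1$. Divide the signs into $m$ blocks of length $L$. Let the binary digits of $\Pi\in\{0,\ldots,2^m-1\}$ record the products of the blocks. Define

$$
X_l=\Big(aU_l,\ \sum_{s\le l}2^sU_s\Big)\quad(l<k),\qquad X_k=(a\Pi,0).
$$

For $l<k$, the second coordinate determines all of the signs so far, so this is a Markov chain. Both sensors measure the first coordinate in unit Gaussian noise. Then $d=1$ and $Y=\sqrt2a\Pi+V$. By (2) and symmetry,

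$$
D\le I_1=I_2\le I(Y;\Pi)\le m\log2 .
$$

The estimate $\hat U=\mathbb E[U_l|Z^n_l]$ has the wrong sign with probability $Q(a)$. Hence $\mathbb E\hat U^2=1-\mathbb E(U_l-\hat U)^2\le1-Q(a)$. Given $A_n$, the signs are independent. The conditional mean of each block product therefore has second moment at most $(1-Q(a))^L\to0$. It follows that the law of $\Pi$ given $A_n$ tends to the uniform law in probability.

Let $\bar p$ be the marginal density of $Y$. It is a mixture of the same $2^m$ Gaussians as $p_n$, with uniform weights. Thus $\sup_y|p_n/\bar p-1|\to0$ in probability, and the same follows for $q$.

On the other hand, the signs of $Z^1_l+Z^2_l$ recover all of the $U_l$, except with probability at most $mLQ(\sqrt2a)\to0$. Let $\hat\Pi$ be the resulting estimate of $\Pi$, and consider the event $|Y-\sqrt2a\hat\Pi|<a/2$. Its probability tends to $1$ when $Y$ is drawn from $p$, and to $2^{-m}$ when $Y$ is drawn from $q$. Data processing for the KLD gives $\liminf D\ge m\log2$. ∎

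### E. Proof of Theorem 5.1

*Step 1: an exact formula.* Centre all variables and whiten the measurement noise. We can then write

$$
Y=\mathbf L\xi,\qquad A_n=\mathbf M_n\xi+N_n,
$$

where $\xi,N_1,N_2$ are independent standard Gaussian vectors. The vector $\xi$ generates both the trajectory and the noise $V$ in (1), so $\mathbf L$ has full row rank $d$. In these coordinates, put $\boldsymbol\Lambda_n=\mathbf M_n^T\mathbf M_n$ and $\boldsymbol\Lambda=\boldsymbol\Lambda_1+\boldsymbol\Lambda_2$. Again $\boldsymbol\Lambda_n\succeq c_n\boldsymbol\Lambda$.

The precision matrices of $p_n$ and $p$ are

$$
\mathbf J_n=\big(\mathbf L(\mathbf I+\boldsymbol\Lambda_n)^{-1}\mathbf L^T\big)^{-1},\qquad
\mathbf J=\big(\mathbf L(\mathbf I+\boldsymbol\Lambda)^{-1}\mathbf L^T\big)^{-1}.
$$

Let $\mathbf U_n=(\mathbf I+\boldsymbol\Lambda_n)^{-1}\mathbf L^T\mathbf J_n$, and define

$$
\mathbf S=\mathbf J_1+\mathbf J_2,\qquad
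\mathbf K=\tfrac12(\mathbf U_1^T\mathbf U_2+\mathbf U_2^T\mathbf U_1),\qquad
\mathbf T=\mathbf S-\mathbf K.
$$

Gaussian conditioning gives

$$
s_n:=\mathbf J_n\big(Y-\mathbb E[Y|A_n]\big)=\mathbf U_n^T(\xi-\mathbf M_n^TN_n).
$$

Thus $\operatorname{Cov}(s_n)=\mathbf J_n$ and $\operatorname{Cov}(s_1,s_2)=\mathbf U_1^T\mathbf U_2$. It follows that $\operatorname{Cov}(s_1+s_2)=\mathbf S+2\mathbf K=3\mathbf S-2\mathbf T$.

The density $q$ is Gaussian with precision $\mathbf S/2$, and $Y$ differs from the mean of $q$ by $\mathbf S^{-1}(s_1+s_2)$. The quadratic term in $-\log q(Y)$ therefore has expectation $\frac14\operatorname{tr}\big[\mathbf S^{-1}(3\mathbf S-2\mathbf T)\big]$. The one in $-\log p(Y)$ has expectation $d/2$. Consequently,

$$
D=\frac12\log\det(2\mathbf S^{-1}\mathbf J)+\frac d4-\frac12\operatorname{tr}(\mathbf S^{-1}\mathbf T). \tag{12}
$$

*Step 2: the inequality $\mathbf T\succeq\beta\mathbf J$.* Fix $y\in\mathbb R^d$, and put

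$$
u_n=\mathbf U_ny,\qquad e=\frac{c_1u_1+c_2u_2}C,\qquad F=|e|^2+e^T\boldsymbol\Lambda e .
$$

We have $\mathbf Lu_n=\mathbf Le=y$. The minimum of $x^T(\mathbf I+\boldsymbol\Lambda)x$ subject to $\mathbf Lx=y$ is $y^T\mathbf Jy$, so $F\ge y^T\mathbf Jy$. Also,

$$
y^T\mathbf Ty=\sum_nu_n^T(\mathbf I+\boldsymbol\Lambda_n)u_n-u_1^Tu_2. \tag{13}
$$

It suffices to show that (13) is at least $\beta F$.

Suppose first that $C\le3/4$. Convexity gives

$$
C\,e^T\boldsymbol\Lambda e\le\sum_nc_nu_n^T\boldsymbol\Lambda u_n\le\sum_nu_n^T\boldsymbol\Lambda_nu_n .
$$

Expanding $|u_1/2-u_2|^2\ge0$ and $|u_2/2-u_1|^2\ge0$ gives

$$
C|e|^2\le\tfrac34\max_n|u_n|^2\le|u_1|^2+|u_2|^2-u_1^Tu_2 .
$$

Adding these two inequalities proves $CF\le y^T\mathbf Ty$.

Suppose next that $C>3/4$, and put $r=\sqrt{1-C}$ and $\delta_n=u_n-e$. Then

$$
\delta_1=\frac{c_2}C(u_1-u_2),\qquad \delta_2=-\frac{c_1}C(u_1-u_2),
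$$

so $\sum_nc_n\delta_n=0$ and $\delta_1^T\delta_2\le0$. Since $\mathbf L\delta_n=0$ and $(\mathbf I+\boldsymbol\Lambda_n)u_n=\mathbf L^T\mathbf J_ny$,

$$
\delta_n^T(\mathbf I+\boldsymbol\Lambda_n)(e+\delta_n)=0. \tag{14}
$$

Define $z=-\sum_ne^T\boldsymbol\Lambda_n\delta_n$ and $w=\sum_n\delta_n^T\boldsymbol\Lambda_n\delta_n$. By (14), the $n$th summand in (13) equals $e^T(\mathbf I+\boldsymbol\Lambda_n)(e+\delta_n)$. Expanding (13) therefore yields

$$
y^T\mathbf Ty=F-z-\delta_1^T\delta_2\ge F-z. \tag{15}
$$

Summing (14) over $n$, and using $|\delta_1+\delta_2|^2\le|\delta_1|^2+|\delta_2|^2$, we obtain

$$
w=z-e^T(\delta_1+\delta_2)-|\delta_1|^2-|\delta_2|^2\le z+\tfrac14|e|^2. \tag{16}
$$

The matrices $\boldsymbol\Lambda_n'=\boldsymbol\Lambda_n-c_n\boldsymbol\Lambda$ satisfy $0\preceq\boldsymbol\Lambda_n'\preceq\boldsymbol\Lambda_n$, and their sum is $r^2\boldsymbol\Lambda$. Because $\sum_nc_n\delta_n=0$, we have $z=-\sum_ne^T\boldsymbol\Lambda_n'\delta_n$. The Cauchy–Schwarz inequality and (16) give

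$$
z\le r\sqrt{(e^T\boldsymbol\Lambda e)\,w}\le r\left(\tfrac14e^T\boldsymbol\Lambda e+w\right)\le r\left(\tfrac14F+z\right).
$$

Hence $z\le\frac r{4(1-r)}F=(1-\beta)F$, and (15) completes this step.

*Step 3: the bounds.* Let $g=\det(\mathbf S^{-1}\mathbf J)^{1/d}$. By Step 2 and the arithmetic–geometric mean inequality,

$$
\operatorname{tr}(\mathbf S^{-1}\mathbf T)\ge\beta\operatorname{tr}(\mathbf S^{-1}\mathbf J)\ge\beta\,d\,g .
$$

Thus (12) gives

$$
D\le\frac d2\left(\log(2g)+\frac12-\beta g\right). \tag{17}
$$

We have $e^{-2I_n/d}=(\det\mathbf J_n/\det\mathbf J)^{1/d}$. Minkowski's inequality $(\det\mathbf S)^{1/d}\ge\sum_n(\det\mathbf J_n)^{1/d}$ therefore gives $g\le1/\rho$. By (5) and (6), $\rho\ge C\ge\beta$. The right side of (17) is increasing for $g\le1/\beta$, and evaluating it at $1/\rho$ and $1/\beta$ proves (7).

If $C=1$, put $x=2/\rho$. The first bound in (7) becomes

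$$
\frac d2\left(\log x-\frac{x-1}2\right)\le\frac d4\log x\le\frac{\bar I}2,
$$

where the last step is the second inequality in (4) with $\nu=d/2$. This proves (8). ∎

### F. Proof of Theorem 5.2

The upper bounds in (9) follow from (6) and (7), since $\frac12\log\frac{128}{125}<0.012$.

For the lower bounds, take $k=2$, $X_1\sim\mathcal N(0,\lambda\mathbf I)$ and $X_2=\phi X_1+W$, with independent standard Gaussian $W$. The quantities $D$ and $I_n$ are invariant under scaling of $Y$. They are continuous in the covariance of $(Y,A_1,A_2)$ wherever it is nonsingular. Dividing $Y$ by $\phi$ and letting $\phi\to\infty$, we may therefore compute their limits with $Y=\mathbf GX_1$. Formula (12) still applies, because its derivation needs only that $\mathbf L$ has full row rank.

*The case $C=1$.* Let the state lie in $\mathbb R^d$, with $\boldsymbol\Omega_{n,l}=c_n\mathbf I$ and $c_1+c_2=1$. In the limit, $Y=X_1$ and

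$$
\mathbf J_n=(\lambda^{-1}+c_n)\mathbf I,\qquad \mathbf K=\lambda^{-1}\mathbf I,\qquad \mathbf T=\mathbf J=(\lambda^{-1}+1)\mathbf I .
$$

It follows that

$$
e^{-2I_n/d}=\frac{1+\lambda c_n}{1+\lambda},\qquad \rho=\frac{2+\lambda}{1+\lambda},
$$

and (12) equals the first bound in (7).

Every pair $I_1,I_2>0$ with $\rho>1$ occurs in this family. To obtain it, choose

$$
\lambda=\frac{2-\rho}{\rho-1},\qquad c_1=\frac{1-e^{-2I_2/d}}{2-\rho},\qquad c_2=\frac{1-e^{-2I_1/d}}{2-\rho}.
$$

These pairs are dense in the stated region, which proves optimality among continuous functions. As $\lambda\to\infty$, we have $D\to\frac d2(\log2-\frac12)$. As $\lambda\to0$ with $c_1=c_2$, we have $D/(I_1+I_2)\to\frac14$. Both constants in (8) are therefore optimal.

*The case $C<1$.* Let the state lie in $\mathbb R^2$. Let $v=(1,0)^T$, and let $b=(b_1,b_2)^T$ be a unit vector with $b_2\ne0$. Choose

$$
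\begin{aligned}
\boldsymbol\Omega_{1,1}&=\mathbf I-(1-C)bb^T,&\qquad \boldsymbol\Omega_{2,1}&=(1-C)bb^T,\\
\boldsymbol\Omega_{1,2}&=C\,vv^T,&\qquad \boldsymbol\Omega_{2,2}&=(1-C)vv^T .
\end{aligned}
$$

Then $c_1=C$, $c_2=0$ and $d=1$. In the limit $\phi\to\infty$, we have $Y=v^TX_1$. As $\lambda\to\infty$, the scalar quantities in (12) satisfy

$$
J\to1,\qquad J_1\to\big(b_1^2/C+b_2^2\big)^{-1},\qquad J_2\le\frac1{\lambda b_2^2}\to0,\qquad |K|\le\sqrt{J_1J_2}\to0 .
$$

Hence $D\to\frac12\log\big(2b_1^2/C+2b_2^2\big)-\frac14$. Letting $b_2\to0$ gives $\frac12(\log\frac2C-\frac12)$. Finally, $d$ independent copies of this model have the same overlap, measured dimension $d$, and $d$ times the error. This proves the lower bound in (9). ∎

## References

[1] M. Üney, B. Mulgrew and D. E. Clark, "Latent parameter estimation in fusion networks using separable likelihoods," *IEEE Trans. Signal Inf. Process. Netw.*, 2018; arXiv:1708.00842.

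[2] M. Üney, B. Mulgrew and D. E. Clark, "A cooperative approach to sensor localisation in distributed fusion networks," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] M. Üney, K. Copsey, S. Page, B. Mulgrew and P. Thomas, "Enabling self-configuration of fusion networks via scalable opportunistic sensor calibration," *Proc. SPIE*, 2018.

[4] L. Gao, G. Battistelli, L. Chisci and P. Wei, "Distributed joint sensor registration and multitarget tracking via sensor network," arXiv:1902.02523, 2019.

[5] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conf.*, 1997.

[6] Y. Bar-Shalom, "On the track-to-track correlation problem," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[7] H. Chen, T. Kirubarajan and Y. Bar-Shalom, "Performance limits of track-to-track fusion versus centralized estimation: theory and application," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 39, pp. 386–400, 2003.

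[8] T. Heskes, "Selecting weighting factors in logarithmic opinion pools," *Advances in Neural Information Processing Systems 10*, 1998.

[9] E. Neyman and T. Roughgarden, "No-regret learning with unbounded losses: the case of logarithmic pooling," arXiv:2202.11219, 2022.

[10] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors," arXiv:1902.08582, 2019.

[11] M. Fradelizi, M. Madiman and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*, 2016; arXiv:1508.04093.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

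[14] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.
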